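# On the existence of kernels for warped proximal iterations in nonconvex saddle point problems and applications

Claude

*Autonomous unpublished manuscript*

## Abstract

Warped proximal iterations can solve a nonmonotone inclusion once a kernel is known that makes the inverse operator hypomonotone. We ask for which constrained problems such a kernel exists, working in finite dimension with kernels that are homeomorphisms. For smooth saddle point problems, we show that a kernel forces all nondegenerate solutions of all linear perturbations to have the same Morse index. For quadratic problems over arbitrary closed convex sets, including nonconvex QP with equality constraints, we give a complete answer. A kernel exists if and only if one explicit quadratic form is positive semidefinite, and then an explicit linear kernel makes the problem monotone.

## 1. Introduction

Let $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ be nonempty closed convex sets, where $m=0$ is allowed. Set $\mathcal H=\mathbb R^n\times\mathbb R^m$, $Z=X\times Y$ and $S(x,y)=(x,-y)$. The first order conditions for $\min_{x\in X}\max_{y\in Y}\mathcal L(x,y)$ form the inclusion

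$$\text{Find } z\in\mathcal H\text{ such that } 0\in Mz,\quad\text{where } M=S\nabla\mathcal L+N_Z. \tag{1.1}$$

The operator $M$ is nonmonotone in general. Papadimitriou and Vu [15] study the warped proximal iteration

$$z_{j+1}\in(W+\gamma M)^{-1}(Wz_j) \tag{1.2}$$

under the assumption that $M^{-1}$ is $(\rho V,W)$-hypomonotone for a linear operator $V$, that is,

$$\big(\forall (z,u),(z',u')\in\operatorname{gra}(M)\big)\quad \langle Wz-Wz'\mid u-u'\rangle+\rho\|Vu-Vu'\|^2\ge0. \tag{1.3}$$

Their convergence result [15, Theorem 4(i)] takes $W$ injective, continuous and coercive. In finite dimension, this means that $W$ is a homeomorphism. They apply the iteration to nonconvex quadratic programs over a closed convex set, where (1.3) remains an assumption.

Since $W$ may be nonlinear and $\rho$ may be large, one could expect (1.3) to be available for most such problems. The objective of this work is to decide *for which problems some triple $(\rho,V,W)$ exists*. Theorem 4 gives a topological obstruction for every $\mathcal L$ of class $C^2$ with Lipschitz gradient. Theorem 6 turns it into a necessary and sufficient condition when $\mathcal L$ is quadratic. For quadratic problems, neither a nonlinear $W$ nor a positive $\rho$ enlarges the class that is covered. For cubic objectives, nonlinear kernels do enlarge it (Example 9).

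Nonconvex-nonconcave min-max problems from machine learning are a main motivation for conditions like (1.3). Every unconstrained quadratic problem has a kernel. In contrast, if $X$ and $Y$ contain no line, Theorem 6 shows that a quadratic problem has one only when it is convex-concave on $Z$.

Our results concern (1.3) on the whole graph. They do not restrict noninjective kernels, or conditions imposed only at or near a solution.

## 2. Background, Notation and Preliminary Results

We write $N=n+m$. The projection onto a closed convex set $X$ is $P_X$, and its normal cone operator is $N_X$. We set $\operatorname{par}X=\operatorname{span}(X-X)$ and $\operatorname{lin}X=\{h\mid X+\mathbb Rh=X\}$. The numbers of negative and positive eigenvalues of a quadratic form $q$ are $n_-(q)$ and $n_+(q)$. A self-adjoint operator $Q$ is identified with its quadratic form, and $Q|_E$ is the restriction of that form to a subspace $E$. The Moore–Penrose inverse of $R$ is $R^\dagger$. The classical results we use are stated in Appendix A.

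A **kernel** of an operator $M$ is a homeomorphism $W$ of $\mathcal H$ that satisfies (1.3) for some $\rho\ge0$ and some linear $V$. Replacing $\rho$ by $\rho\|V\|^2$, we always take $V=\mathrm{Id}$. We call $M$ **well fibered** if

- (F1) $M^{-1}u$ is connected for every $u\in\operatorname{ran}(M)$;
- (F2) $\operatorname{int}\operatorname{ran}(M)$ is convex, and $M^{-1}$ is bounded on its compact subsets.

**Lemma 1** *Suppose that $\operatorname{gra}(M)$ is closed and homeomorphic to $\mathcal H$, and that $M$ has a kernel $W$. Then $u\mapsto W(M^{-1}u)+\rho u$ is maximally monotone, and $M$ is well fibered.*

Proof. See Appendix B.1. □

The operator (1.1) has such a graph, parametrized by

$$\omega\mapsto\big(P_Z\omega,\ S\nabla\mathcal L(P_Z\omega)+\omega-P_Z\omega\big). \tag{2.1}$$

We also need the curvature of a general convex set. A pair $(x,p)\in\operatorname{gra}(N_X)$ is a **smooth point** if $P_X$ is differentiable at $x+p$. The derivative $P'$ is then self-adjoint with $0\preceq P'\preceq\mathrm{Id}$, because $P_X$ is the nonexpansive gradient of a convex function. We set $D_X=\operatorname{ran}(P')$ and, on $D_X$, we define $\kappa_X=(P')^{-1}-\mathrm{Id}\succeq0$.

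**Lemma 2** *Let $X\subset\mathbb R^n$ be nonempty, closed and convex.*

(i) *If $(x,p)$ is a smooth point with data $(D_X,\kappa_X)$ and $s>0$, then $(x,sp)$ is a smooth point with data $(D_X,s\kappa_X)$.*

(ii) *Suppose that $\operatorname{int}X\ne\emptyset$, and let $J$ be a subspace with $J\cap\operatorname{lin}X=\{0\}$. Then there is a smooth point at which $D_X+J=\mathbb R^n$ and $\kappa_X$ is positive definite on $D_X\cap J$.*

Proof. See Appendix B.2. □

## 3. Main Result

In this section, $\mathcal L$ is of class $C^2$ and $\nabla\mathcal L$ is $\mu$-Lipschitz. A smooth point $(z,p)$ of $\operatorname{gra}(N_Z)$ consists of one for $X$ and one for $Y$. It solves (1.1) with $0$ replaced by its *residual* $u=S\nabla\mathcal L(z)+p$. On $D=D_X\times D_Y$, define

$$q(h)=\langle\nabla^2\mathcal L(z)h\mid h\rangle+\langle\kappa_Xh_1\mid h_1\rangle-\langle\kappa_Yh_2\mid h_2\rangle,\qquad h=(h_1,h_2), \tag{3.1}$$

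and set

$$i_-=n_-(q)+m-\dim D_Y,\qquad i_+=n_+(q)+n-\dim D_X. \tag{3.2}$$

The point is *nondegenerate* if $q$ is, that is, if $i_-+i_+=N$. We show that a kernel ties these numbers together across all residuals. The closest earlier results are the following.

(i) Warped resolvents come from [2], and the case $W=V=\mathrm{Id}$ of (1.3) is cohypomonotonicity [5]. Sufficient conditions for convergence on nonmonotone primal-dual problems, which need only hold at a solution, are given in [7] [8].

(ii) For $\rho=0$, condition (1.3) is monotonicity of the pair $(M,W)$. Le, Mazgouri and Théra [14] construct a kernel for every matrix, and a local one near a point with invertible Jacobian. They describe the general construction problem as open. Their constructions involve no constraint set. According to [15, Lemma 6], every unitary operator is a kernel of a self-adjoint $A$. This needs a further assumption when $A$ is singular, and we do not use it: for $A=\operatorname{diag}(1,0)$ and $W$ the coordinate swap, (1.2) becomes $(x_1,x_2)\mapsto(x_1,x_2-\gamma x_1)$.

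(iii) For polyhedral sets and under a symmetry assumption, Robinson [16] characterized the linear normal maps that are homeomorphisms by positive definiteness on a subspace. Theorem 6 is a semidefinite counterpart. It allows nonunique solutions, nonpolyhedral sets and two opposing players.

(iv) Injectivity of the gradient on a bounded level set forces strict convexity [10]. Critical groups were used in [12] to show that the index of certain gradient mappings is constant, and our proof starts from the same idea. Here, however, the gradient may collapse open sets. We treat degenerate points by an elementary form of the Legendre transform of sheaves [13].

We first remove the constraints by means of the saddle envelope [1] [11].

**Proposition 3** *Let $\tau>0$ satisfy $\tau\mu<1$. The map $(z,u)\mapsto w=z+\tau u$ is a homeomorphism from $\operatorname{gra}(M)$ onto $\mathcal H$, and there is a function $F$ with Lipschitz gradient such that $\nabla F(w)=Su$. If $w$ comes from a smooth point, then $\nabla F$ is differentiable at $w$ and $n_\pm(\nabla^2F(w))=i_\pm$.*

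Proof. See Appendix C.1. □

**Theorem 4** *Suppose that the operator (1.1) has a kernel or, more generally, is well fibered. Then there is an integer $k$ such that*

$$i_-\le k\quad\text{and}\quad i_+\le N-k \tag{3.3}$$

*at every smooth point whose residual lies in $\operatorname{int}\operatorname{ran}(M)$. Every nondegenerate smooth point is of this kind, and hence satisfies $i_-=k$.*

Proof. See Appendix C.2. □

**Remark 5** *Let $X$ and $Y$ be compact with nonempty interiors. Then $M$ is onto by Brouwer's theorem, and (F2) is automatic. Suppose that (F1) holds. Apply Lemma 2 with $J$ the whole space and with large normals. This gives a point where $q$ is positive definite on $D_X$ and negative definite on $D_Y$, so $k=m$. Hence $\nabla^2\mathcal L$ has at most $m$ negative and at most $n$ positive eigenvalues on $\operatorname{int}Z$ and, by continuity, on $Z$.*

## 4. Applications

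### 4.1. Quadratic saddle point problems

Let $\mathcal L$ be quadratic with Hessian $Q$. Set $B=SQ$, $\Pi=\operatorname{par}Z$, $\Lambda=\operatorname{lin}Z$, and

$$T=\{h\in\Pi\mid Qh\perp\Lambda\},\qquad K=\{h\in\Lambda\mid Qh\perp\Pi\},\qquad R=P_\Lambda BP_\Pi .$$

The subspace $T$ consists of the directions along which the unconstrained variables remain stationary.

**Theorem 6** *Let $\mathcal L$ be quadratic, and let $X$ and $Y$ be any nonempty closed convex sets. The following are equivalent.*

(i) *The operator (1.1) has a kernel.*

(ii) *$\langle Bh\mid h\rangle\ge0$ for every $h\in T$.*

(iii) *The linear operator*

$$W=\mathrm{Id}-P_{SK}+SP_K+R-(R^\dagger)^\intercal\big(BP_\Pi+B^\intercal P_T\big) \tag{4.1}$$

*is invertible and satisfies (1.3) with $\rho=0$.*

*In that case, iteration (1.2) with the kernel (4.1) is well defined for every $\gamma>0$. If $\operatorname{zer}(M)\neq\emptyset$, it converges to a point of $\operatorname{zer}(M)$ from every starting point.*

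Proof. See Appendix D.1. □

Thus the shape of the constraint sets matters only through $\Pi$ and $\Lambda$. Once these are known, one eigenvalue computation decides whether a kernel exists. If $Z=\mathcal H$, then $T=\ker Q$ and (ii) always holds. If $Z$ contains no line, then $T=\Pi$, and (ii) says that $\mathcal L$ is convex-concave on $Z$.

### 4.2. Constrained quadratic programming

Consider the problem of minimizing $f(x)$ subject to $x\in X$ and $Cx=d$. With $Y=\mathbb R^m$ and $\mathcal L(x,\lambda)=f(x)-\langle\lambda\mid Cx-d\rangle$, the operator (1.1) is the KKT operator

$$M(x,\lambda)=\big(\nabla f(x)+N_X(x)-C^\intercal\lambda\big)\times\{Cx-d\}. \tag{4.2}$$

For $f(x)=\frac12\langle Ax\mid x\rangle+\langle b\mid x\rangle$ with $A$ self-adjoint, this is the operator of [15, Corollary 8]. That result uses block kernels $(x,\lambda)\mapsto(W_1x,\lambda)$. We read its hypothesis as a condition on the inverse operator, as in [15, Theorem 4].

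**Corollary 7** *Let $f$ be quadratic with Hessian $A$.*

(i) *The operator (4.2) has a kernel if and only if $A$ is positive semidefinite on*
$$\{x\in\operatorname{par}X\cap\ker C\mid Ax\perp\operatorname{lin}X\cap\ker C\}.$$

(ii) *Suppose that $X$ contains no line, and let $\rho\ge0$. Then (4.2) has a block kernel with constant $\rho$ if and only if $A+\rho C^\intercal C$ is positive semidefinite on $\operatorname{par}X$. In that case, one can take $W_1=\mathrm{Id}$.*

Proof. See Appendix D.2. □

When $X$ contains no line, warping only the primal variable therefore covers no new problem, whereas warping the multiplier does. For instance, take $f(x)=x_1x_2$, $X=\mathbb R_+^2$ and $Cx=x_1$. No block kernel exists, but (4.1) gives the kernel $W(x,\lambda)=(x,\lambda+x_1-2x_2)$.

### 4.3. Nonquadratic objectives

For bounded $X$, the characterization extends to smooth objectives. The kernel shifts the multiplier by twice the least squares estimate used in Fletcher's penalty function [9].

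**Corollary 8** *Let $f$ be of class $C^2$ with $\mu$-Lipschitz gradient. Suppose that $X$ is compact with nonempty interior and that $C$ is surjective. Then (4.2) has a kernel if and only if $\nabla^2f(x)$ is positive semidefinite on $\ker C$ for every $x\in X$. In that case, (1.3) holds with $\rho=0$ for*

$$W(x,\lambda)=\big(x,\ \lambda-2(C^\dagger)^\intercal\nabla f(x)+\mu\|C^\dagger\|^2Cx\big). \tag{4.3}$$

Proof. See Appendix D.3. □

**Example 9** *Let $X=[-1,1]^2$, $Cx=x_1$, $d=0$, and $f(x)=x_1^2x_2$ near $X$. Then (4.2) has a kernel, but it has no linear kernel for any $\rho$.*

Proof. See Appendix D.4. □

## Appendix A. Definitions and Quoted Results

We write $H_i$ for singular homology and $H_c^j$ for sheaf (equivalently, Alexander–Spanier) cohomology with compact supports. Coefficients are in $\mathbb Z_2$.

**Fact 10** (cf. [3]) *The numbers $n_\pm$ of a quadratic form are the sums of those of an invertible diagonal block and of its Schur complement. If a form $q$ vanishes on a subspace $I$, and the $q$-orthogonal complement $I^q$ has codimension $r$, then $n_\pm(q)=r+n_\pm(q|_{I^q})$.*

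**Fact 11** [6, Chapter 3] *A Lipschitz map from $\mathbb R^N$ to itself is differentiable almost everywhere. It sends null sets to null sets, and it sends the set where its derivative is singular to a null set.*

**Fact 12** *Let $g$ have a Lipschitz gradient whose norm is bounded away from zero outside a compact set. Suppose that $g$ has exactly one critical point $w$, and that $\nabla g$ has an invertible derivative at $w$ with $\ell$ positive eigenvalues. Let $\alpha<\beta$ differ from $g(w)$. Then $H_i(\{g>\alpha\},\{g>\beta\})$ is $\mathbb Z_2$ if $i=\ell$ and $\alpha<g(w)<\beta$, and is zero otherwise.*

When $g$ is $C^2$ near $w$, this is [4, Chapter I, Sections 3–4] applied to $-g$. In general, let $e(h)$ be the second order Taylor remainder of $g$ at $w$. Let $\theta$ be a smooth cutoff, supported in the unit ball and equal to $1$ near $0$. Subtracting $\theta(h/r)e(h)$ from $g(w+h)$ makes it quadratic near $w$ and changes its gradient by $o(\|h\|)$. For small $r$, this alters neither the critical set nor the two superlevel sets.

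**Fact 13**

(i) [19, Theorem 6.9.10] *If $O\subset\mathbb R^\ell$ is open and $\Sigma$ is closed in $O$, then $H^j_c(\Sigma)\cong H_{\ell-j}(O,O\setminus\Sigma)$.*

(ii) *Let $\Sigma$ be locally compact Hausdorff, and let $\pi\colon\Sigma\to\mathbb R^N$ be continuous. If $H_c^j(\pi^{-1}u)=0$ for all $u$ and all $j>k$, then $H^j_c(\Sigma)=0$ for all $j>N+k$.*

(iii) *For such a space $\Sigma$, we have $H_c^\ell(\Sigma\times\mathbb R^\ell)\cong H^0_c(\Sigma)$. If $\Sigma$ is nonempty and connected, this group is nonzero exactly when $\Sigma$ is compact.*

Items (ii) and (iii) follow from the Leray spectral sequence with compact supports [13, Sections 2.5, 2.6 and 3.2].

## Appendix B. Proof of Section 2

### B.1. Proof of Lemma 1

Proof. By (1.3), the operator $\Xi u=W(M^{-1}u)+\rho u$ is monotone. Define $\Psi(z,u)=Wz+(\rho+1)u$ on $\operatorname{gra}(M)$. Monotonicity gives

$$\|\Psi(z,u)-\Psi(z',u')\|^2\ge\|Wz-Wz'+\rho(u-u')\|^2+\|u-u'\|^2 .$$

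Hence $\Psi$ is injective. Its range is closed, because $W^{-1}$ is continuous and $\operatorname{gra}(M)$ is closed. Its range is open by invariance of domain. Thus $\mathrm{Id}+\Xi$ is onto, and $\Xi$ is maximally monotone by Minty's theorem.

The values of $\Xi$ are therefore convex, $\operatorname{int}\operatorname{dom}(\Xi)$ is convex, and $\Xi$ is locally bounded on this interior [18, Chapter 12]. Since $M^{-1}u=W^{-1}(\Xi u-\rho u)$, conditions (F1) and (F2) follow. □

### B.2. Proof of Lemma 2

Proof. (i) The map $\theta=P_X+s(\mathrm{Id}-P_X)$ is a bi-Lipschitz bijection with $P_X\circ\theta=P_X$. Its inverse is given by the same formula with $1/s$. Since $\theta$ is differentiable at $x+p$, its inverse is differentiable at $x+sp$. Hence $P_X$ has the derivative $P'(P'+s(\mathrm{Id}-P'))^{-1}$ at $x+sp$. This operator has range $D_X$, and its inverse on $D_X$ is $\mathrm{Id}+s\kappa_X$.

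(ii) Define $\psi=P_{J^\perp}P_X+P_J(\mathrm{Id}-P_X)$, and let $c\in P_{J^\perp}(\operatorname{int}X)$. The recession cone of the slice $X\cap(c+J)$ does not depend on $c$ and contains no line. Its polar in $J$ therefore has nonempty interior. For $e$ in that interior, $\langle e\mid\cdot\rangle$ attains its maximum over the slice at some $x$. The slice meets $\operatorname{int}X$, so $e=P_Jp$ for some $p\in N_X(x)$. Thus $\psi(x+p)=c+e$, and $\operatorname{ran}(\psi)$ has nonempty interior.

By Fact 11, there is a smooth point at which $\psi'=P_{J^\perp}P'+P_J(\mathrm{Id}-P')$ is invertible. Surjectivity of $\psi'$ gives $P_{J^\perp}D_X=J^\perp$, that is, $D_X+J=\mathbb R^n$. If $h\in D_X\cap J$ and $\langle\kappa_Xh\mid h\rangle=0$, then $P'h=h$. Hence $\psi'h=0$ and $h=0$. □

## Appendix C. Proof of Section 3

### C.1. Proof of Proposition 3

Proof. The operator $M+\mu\,\mathrm{Id}$ is maximally monotone. Hence $w\mapsto z=(\mathrm{Id}+\tau M)^{-1}w$ is single-valued, everywhere defined and Lipschitz. This proves the first claim.

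The point $z=(x,y)$ is the saddle point on $Z$ of the strongly convex-concave function

$$\Phi(\cdot\,;w)=\mathcal L+\tfrac1{2\tau}\langle S(\cdot-w)\mid\cdot-w\rangle .$$

Let $F(w)$ be the saddle value. If $(x',y')$ corresponds to $w'$, the saddle inequalities give

$$\Phi(x',y;w')-\Phi(x',y;w)\le F(w')-F(w)\le\Phi(x,y';w')-\Phi(x,y';w).$$

Both bounds equal $\tau^{-1}\langle S(w-z)\mid w'-w\rangle+O(\|w'-w\|^2)$. Therefore $\nabla F(w)=Su$, which is Lipschitz in $w$.

The change of variables from $\omega$ in (2.1) to $w$ is bi-Lipschitz, and it is differentiable at a smooth point. Hence $(z,u)$ is differentiable in $w$ there. By (2.1), its derivative $(h,\dot u)$ in a direction $v$ satisfies

$$h\in D,\qquad \dot u-S\nabla^2\mathcal L(z)h-(\kappa_Xh_1,\kappa_Yh_2)\in D^\perp,\qquad v=h+\tau\dot u .$$

These relations say that $h$ is a critical point of $\Theta(\cdot,v)$, where

$$\Theta(h,v)=q(h)+\tau^{-1}\langle S(h-v)\mid h-v\rangle\quad\text{on } D\times\mathcal H .$$

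The block $\Theta(\cdot,0)$ is positive definite on $D_X$ and negative definite on $D_Y$. It is therefore invertible, with $n_+=\dim D_X$ and $n_-=\dim D_Y$. Since $\nabla^2F(w)v=S(v-h)/\tau$, its Schur complement is $\nabla^2F(w)$. In the variables $(h,h-v)$, we read off $n_+(\Theta)=n_+(q)+n$ and $n_-(\Theta)=n_-(q)+m$. Fact 10 now gives $n_\pm(\nabla^2F(w))=i_\pm$. □

### C.2. Proof of Theorem 4

Proof. By Lemma 1 and Proposition 3, $\nabla F$ is well fibered. Set $\Omega=\operatorname{int}\operatorname{ran}(\nabla F)$ and $F_u=F-\langle u\mid\cdot\rangle$. If $\nabla F$ has an invertible derivative at $w$, then $\nabla F(w)\in\Omega$ by degree theory. It therefore suffices to find $k$ such that $n_-(\nabla^2F(w))\le k$ and $n_+(\nabla^2F(w))\le N-k$ whenever $\nabla F$ is differentiable at $w$ and $\nabla F(w)\in\Omega$.

*Step 1: nondegenerate points have a common index.* Call $v\in\Omega$ regular if $\nabla F$ has an invertible derivative at some point of $(\nabla F)^{-1}v$. That point is isolated in the fiber, so by (F1) it is the whole fiber. Let $k(v)$ be the number of negative eigenvalues there. By Fact 11, regular values are dense in $\Omega$.

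Fix $u\in\Omega$. By (F2), there are $\delta>0$ and a closed ball outside which $\|\nabla F_u\|\ge\delta$. Let $\chi$ be smooth, compactly supported, and equal to $1$ near that ball. For regular $v$ close to $u$, the function

$$g_v=F_u-\chi\,\langle v-u\mid\cdot\rangle$$

has gradient of norm at least $\delta/2$ outside the ball, and it equals $F_v$ near the ball. Thus Fact 12 applies to $g_v$ with $\ell=N-k(v)$. Moreover, $g_v\to F_u$ uniformly as $v\to u$.

Choose $\alpha<\beta$ such that $\alpha+1<F_u<\beta-1$ on the support of $\chi$. For $v$ close to $u$, the pair $(\{g_v>\alpha\},\{g_v>\beta\})$ does not depend on $v$, and the critical value lies in $]\alpha,\beta[$. Hence $k(v)$ is the same for all regular $v$ near $u$. Since $\Omega$ is connected, $k(v)$ is a constant $k$.

*Step 2: the homology of an arbitrary perturbation.* We claim that

$$H_i\big(\{F_u>\alpha\},\{F_u>\beta\}\big)=0\qquad(u\in\Omega,\ \alpha<\beta,\ i\ne N-k). \tag{C.1}$$

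A relative cycle has compact support, so it is a cycle of $(\{F_u>\alpha+3\varepsilon\},\{F_u>\beta+3\varepsilon\})$ for some $\varepsilon>0$. Take a regular $v$ as in Step 1 with $|g_v-F_u|<\varepsilon$. Take $\varepsilon'\in[\varepsilon,2\varepsilon]$ such that $\alpha+\varepsilon'$ and $\beta+\varepsilon'$ are not critical values of $g_v$. The inclusion into the pair in (C.1) factors through $(\{g_v>\alpha+\varepsilon'\},\{g_v>\beta+\varepsilon'\})$, whose $i$-th homology vanishes by Fact 12. This proves (C.1).

*Step 3: a homology class at an arbitrary point.* Let $\nabla F$ be differentiable at $w$, with $\nabla F(w)\in\Omega$. After a translation and the subtraction of an affine function, we may assume that $w=0$, $F(0)=0$ and $\nabla F(0)=0$.

Let $E_-$ be the negative spectral subspace of $\nabla^2F(0)$. Set $E_+=E_-^\perp$ and $\ell=\dim E_-$. We may assume $\ell\ge1$. Let $\Delta_\pm$ be the closed ball of radius $r$ in $E_\pm$, with relative boundary $\partial\Delta_\pm$. By Taylor's formula, we can choose $\varepsilon>0$ and then $r>0$ such that

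$$F+\varepsilon\|\cdot\|^2\le0\ \text{ on }\Delta_-,\qquad F+\tfrac\varepsilon2\|\cdot\|^2\ge0\ \text{ on }\Delta_+. \tag{C.2}$$

Choose $0<\eta\le\varepsilon r^2/4$ such that $\Omega$ contains the ball $\|u\|^2\le4\varepsilon\eta$. Define the convex functions

$$\alpha(u)=\frac{\|u\|^2}{2\varepsilon}-\eta,\qquad\beta(u)=\max\{\alpha(u),\eta\}\ge\frac{\|u\|^2}{4\varepsilon}.$$

They coincide when $\|u\|^2\ge4\varepsilon\eta$. Consider the open subsets of $\mathcal H\times\mathcal H$

$$O_\alpha=\{(w,u)\mid F_u(w)>\alpha(u)\}\ \supset\ O_\beta=\{(w,u)\mid F_u(w)>\beta(u)\},$$

and let $U_\alpha\supset U_\beta$ be their projections onto the variable $w$. Maximizing over $u$ gives

$$U_\alpha=\{F+\tfrac\varepsilon2\|\cdot\|^2>-\eta\},\qquad U_\beta\subset\{F+\varepsilon\|\cdot\|^2>0\}.$$

For $w\in\partial\Delta_+$, the maximizer $u=-\varepsilon w$ for $\alpha$ satisfies $\alpha(u)=\beta(u)$, so $w\in U_\beta$. Together with (C.2), this yields the inclusions of pairs

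$$(\Delta_+,\partial\Delta_+)\subset(U_\alpha,U_\beta)\subset(\mathcal H\setminus\partial\Delta_-,\ \mathcal H\setminus\Delta_-).$$

By excision, the last pair has the homology of $(\Delta_-\setminus\partial\Delta_-)\times(E_+,E_+\setminus\{0\})$. The composite inclusion is therefore nonzero in degree $N-\ell$, and $H_{N-\ell}(U_\alpha,U_\beta)\ne0$.

The sets $O_\alpha$ and $O_\beta$ are open, and their sections over each $w$ are convex. A partition of unity gives continuous sections of the projections onto $U_\alpha$ and $U_\beta$. Straight-line homotopies then show that both projections are homotopy equivalences. By the five lemma, $H_{N-\ell}(O_\alpha,O_\beta)\ne0$. For $\Sigma=O_\alpha\setminus O_\beta$, Fact 13(i) gives

$$H_c^{N+\ell}(\Sigma)\ne0. \tag{C.3}$$

*Step 4: projection onto the other variable.* The fiber of $\Sigma$ over $u$ is $\{\alpha(u)<F_u\le\beta(u)\}$. It is empty unless $u\in\Omega$. By Fact 13(i) and (C.1), its compactly supported cohomology vanishes in every degree other than $k$. Fact 13(ii) and (C.3) now give $\ell\le k$.

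Finally, $-\nabla F$ is also well fibered, and its common index is $N-k$. The same argument applied to $-F$ gives $n_+(\nabla^2F(w))\le N-k$. □

## Appendix D. Proof of Section 4

### D.1. Proof of Theorem 6

Proof. Note that $S\Lambda=\Lambda$ and $S\Pi=\Pi$, and that all normals to $Z$ are orthogonal to $\Lambda$. The implication (iii)⇒(i) is clear.

**(ii)⇒(iii).** We have $\ker R=T\oplus\Pi^\perp$ and the orthogonal decomposition $\Lambda=\operatorname{ran}(R)\oplus SK$. In particular, $\operatorname{ran}(W-\mathrm{Id})\subset\Lambda$.

Let $h\in\Pi$ and $h'=P_Th$. Then $R^\dagger Bh=R^\dagger Rh=h-h'$ and $Bh\perp SK$. Therefore

$$\begin{aligned}\langle Wh\mid Bh\rangle&=\langle h\mid Bh\rangle+\|Rh\|^2-\langle Bh+B^\intercal h'\mid h-h'\rangle\\&=\langle Bh'\mid h'\rangle+\|Rh\|^2\ \ge0.\end{aligned} \tag{D.1}$$

For $p\in N_Z(z)$ and $p'\in N_Z(z')$, we also have $\langle W(z-z')\mid p-p'\rangle=\langle z-z'\mid p-p'\rangle\ge0$. Adding this to (D.1) with $h=z-z'$ gives (1.3) with $\rho=0$.

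Suppose that $Wh=0$. Then $h\in\Lambda$, and (D.1) gives $Rh=0$, so $h\in T$. Since $(R^\dagger)^\intercal B^\intercal h=(R^\dagger)^\intercal R^\intercal h=h-P_{SK}h$, we obtain

$$0=Wh=SP_Kh-(R^\dagger)^\intercal Bh .$$

The two terms on the right are orthogonal, so both vanish. The second one gives $Bh\perp\Pi\cap T^\perp$. The form in (ii) is nonnegative on $T$ and vanishes at $h$, so $(B+B^\intercal)h\perp T$. Moreover $B^\intercal h\perp T$, because $BT\perp\Lambda$. Hence $Bh\perp\Pi$, that is, $h\in K$. Thus $h=P_Kh=0$, and $W$ is invertible.

By Lemma 1, $M\circ W^{-1}$ is maximally monotone. The sequence $(Wz_j)$ is its proximal point sequence, so the last assertions of the theorem follow from [17].

**(i)⇒(ii).** *Step 1: removal of trivial directions.* Translating $Z$ and adding a constant to $M$ affect neither (i) nor (ii). We may thus assume that $0\in Z$ and that $G:=SM=Q+SN_Z$. If $W$ is a kernel of $M$, then $SW$ is a kernel of $G$.

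Set $\mathcal H_0=\Pi\cap K^\perp$, and $G_0z=P_{\mathcal H_0}Gz$ for $z\in\mathcal H_0$. The values of $G$ are orthogonal to $K$ and invariant under $\Pi^\perp$, and $QK\subset\Pi^\perp$. Hence

$$G(z+h)=G_0z+\Pi^\perp\qquad(z\in\mathcal H_0,\ h\in K).$$

We check that $G_0$ is well fibered on $\mathcal H_0$. For $u\in\mathcal H_0$, we have $G^{-1}u=G_0^{-1}u+K$, so (F1) follows from Lemma 1.

For (F2), let $\Xi u=SW(G^{-1}u)+\rho u$. This operator is maximally monotone, and its domain lies in $K^\perp$. Therefore $\Xi u=\Xi_0u+K$, where $\Xi_0$ is maximally monotone on $K^\perp$ with domain $\operatorname{ran}(G_0)+\Pi^\perp$. In particular, $\operatorname{int}\operatorname{ran}(G_0)$ is convex.

Let $\Delta$ be a closed ball in this interior. Let $\Gamma$ and $\Sigma$ be the graphs of $G_0^{-1}$ and $\Xi_0$ over $\Delta$. The set $\Sigma$ is compact, and it is connected because its fibers over $\Delta$ are convex. The kernel induces a homeomorphism $\Gamma\times K\cong\Sigma\times K$. Hence $\Gamma$ is connected, and it is compact by Fact 13(iii). This proves (F2).

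Now $\mathcal H_0$ is the orthogonal sum of

$$\Lambda\cap K^\perp,\qquad \mathcal H_1=\operatorname{par}X\cap(\operatorname{lin}X)^\perp,\qquad \mathcal H_2=\operatorname{par}Y\cap(\operatorname{lin}Y)^\perp .$$

If $h\in T$ has components $h_1\in\mathcal H_1$ and $h_2\in\mathcal H_2$, then

$$\langle Bh\mid h\rangle=\langle Qh\mid h_1-h_2\rangle. \tag{D.2}$$

Both $T$ and this quantity are invariant under translations by $K$. We may therefore pass to $\mathcal H_0$ and $G_0$.

From now on, $\mathcal H=\Lambda\oplus\mathcal H_1\oplus\mathcal H_2$ and $Z=\Lambda\times X_1\times Y_1$, where $X_1$ and $Y_1$ have nonempty interiors and contain no line. Moreover, $\Lambda\cap\ker Q=\{0\}$, and $G$ is well fibered. The factor $\Lambda$ may be assigned to either player without changing $G$, the smooth points, or $i_\pm$. Let $k$ be given by Theorem 4.

*Step 2: two computations of $k$.* Assign $\Lambda$ to the first player, whose space is then $E=\Lambda\oplus\mathcal H_1$. Set

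$$E_0=\{h\in E\mid Qh\perp E\},\qquad J_X=E\cap\ker Q,\qquad J_Y=\{h\in\mathcal H_2\mid Qh\perp E_0\}.$$

The bilinear form of $Q$ induces a nondegenerate pairing between $E_0/J_X$ and $\mathcal H_2/J_Y$. Apply Lemma 2(ii) to $\Lambda\times X_1$ with $J_X$, and to $Y_1$ with $J_Y$. By Lemma 2(i), for all $s,t>0$ there is a smooth point whose form (3.1) is

$$q_{s,t}=Q+s\kappa_X-t\kappa_Y\quad\text{on } D_X\times D_Y .$$

Choose decompositions $D_X=E_1\oplus E_2\oplus E_3$ and $D_Y=U_1\oplus U_2$ with

$$E_3=D_X\cap J_X,\qquad E_2\oplus E_3=D_X\cap E_0,\qquad U_1=D_Y\cap J_Y .$$

Since $D_X+J_X=E$ and $D_Y+J_Y=\mathcal H_2$, we have

$$E=E_1\oplus E_0,\qquad E_0=E_2\oplus J_X,\qquad \mathcal H_2=U_2\oplus J_Y .$$

Thus $Q|_{E_1}$ is nondegenerate with $n_-(Q|_{E_1})=n_-(Q|_E)$, and $Q$ pairs $E_2$ nondegenerately with $U_2$.

Consider $q_{0,t}$ on $E_1\oplus U_1$. The Schur complement of its $E_1$ block is a fixed form minus $t\kappa_Y|_{U_1}$. Fix $t$ so large that this complement is negative definite. The subspace $E_2$ is $q_{0,t}$-orthogonal to $E_1\oplus E_2\oplus U_1$. By Fact 10, $q_{0,t}$ is therefore nondegenerate on $E_1\oplus E_2\oplus D_Y$, with $n_-(Q|_E)+\dim D_Y$ negative eigenvalues.

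For small $s>0$, this block of $q_{s,t}$ keeps its inertia. Since $E_3\subset\ker Q$, its Schur complement is $s\kappa_X|_{E_3}+O(s^2)$, which is positive definite. We have found a nondegenerate smooth point, and Theorem 4 gives

$$k=n_-(Q|_{\Lambda\oplus\mathcal H_1})+\dim\mathcal H_2 .$$

The same construction with the players exchanged and $Q$ replaced by $-Q$ gives

$$\dim\mathcal H-k=n_+(Q|_{\Lambda\oplus\mathcal H_2})+\dim\mathcal H_1 .$$

Adding the two equalities, we obtain

$$n_-(Q|_{\Lambda\oplus\mathcal H_1})+n_+(Q|_{\Lambda\oplus\mathcal H_2})=\dim\Lambda. \tag{D.3}$$

*Step 3: conclusion.* Let $I=\{h\in\Lambda\mid Qh\perp\Lambda\}$. For $j=1,2$, let $C_j\colon\mathcal H_j\to I$ be the map $h\mapsto P_IQh$, and set $T_j=T\cap(\Lambda\oplus\mathcal H_j)$. Since $\Lambda\cap\ker Q=\{0\}$, we have $\operatorname{ran}(C_1)+\operatorname{ran}(C_2)=I$.

The $Q$-orthogonal complement of $I$ in $\Lambda\oplus\mathcal H_j$ is $\Lambda\oplus\ker C_j$. It is the $Q$-orthogonal direct sum of $T_j$ and any complement of $I$ in $\Lambda$, because $Q$ is nondegenerate on such a complement. By Fact 10,

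$$n_\pm(Q|_{\Lambda\oplus\mathcal H_j})=\operatorname{rank}C_j+n_\pm(Q|_\Lambda)+n_\pm(Q|_{T_j}).$$

Hence (D.3) reads

$$\operatorname{rank}C_1+\operatorname{rank}C_2+n_-(Q|_{T_1})+n_+(Q|_{T_2})=\dim I .$$

The two ranks already sum to at least $\dim I$. It follows that $\operatorname{ran}(C_1)\cap\operatorname{ran}(C_2)=\{0\}$, $Q|_{T_1}\succeq0$ and $Q|_{T_2}\preceq0$.

Let $h\in T$. Then $C_1h_1+C_2h_2=0$, so $C_1h_1=0$. By the direct sum above, there is $a\in T_1$ with $a-h_1\in\Lambda$. Then $a'=h-a$ belongs to $T_2$, and $a'-h_2\in\Lambda$. By (D.2),

$$\langle Bh\mid h\rangle=\langle Q(a+a')\mid a-a'\rangle=\langle Qa\mid a\rangle-\langle Qa'\mid a'\rangle\ge0 .$$

This proves (ii). □

### D.2. Proof of Corollary 7

Proof. (i) Here $\Lambda=\operatorname{lin}X\times\mathbb R^m$, and $\langle Bh\mid h\rangle=\langle Ax\mid x\rangle$ for $h=(x,\lambda)$. We have $h\in T$ exactly when $x\in\operatorname{par}X\cap\ker C$ and $Ax-C^\intercal\lambda\perp\operatorname{lin}X$. For a given $x$, such a $\lambda$ exists if and only if $Ax\perp\operatorname{lin}X\cap\ker C$. The claim follows from Theorem 6.

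(ii) Suppose that a block kernel exists. If $u\in(A+\rho C^\intercal C)x+N_X(x)$, then $(u+b,Cx-d)\in M(x,-\rho Cx)$. Write (1.3) for two such points. The terms in $\|C(x-x')\|^2$ cancel, which leaves

$$\langle W_1x-W_1x'\mid u-u'\rangle+\rho\|u-u'\|^2\ge0 .$$

Thus $A+\rho C^\intercal C+N_X$ has a kernel, and Theorem 6 with $m=0$ gives the semidefiniteness.

Conversely, assume the semidefiniteness and take $W=\mathrm{Id}$. The inner product in (1.3) is at least $\langle A(x-x')\mid x-x'\rangle\ge-\rho\|C(x-x')\|^2$. Since $C(x-x')$ is the second component of the difference of residuals, (1.3) holds. □

### D.3. Proof of Corollary 8

Proof. Suppose that a kernel exists. Consider a smooth point with $CD_X=\mathbb R^m$. Fact 10, applied with $I=\{0\}\times\mathbb R^m$, gives

$$n_\pm(q)=m+n_\pm\big((\nabla^2f(x)+\kappa_X)|_{D_X\cap\ker C}\big). \tag{D.4}$$

Moreover $i_-=n_-(q)$, because $D_Y=\mathbb R^m$. By Lemma 2 with $J=\ker C$ and a large normal, there is such a point where the form on the right of (D.4) is positive definite. This point is nondegenerate, so $k=m$.

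Every linear perturbation of $f$ attains its minimum on each nonempty slice $\{x\in X\mid Cx=d'\}$. A multiplier exists when the slice meets $\operatorname{int}X$. Hence $\operatorname{ran}(M)$ contains the open set $\mathbb R^n\times(C(\operatorname{int}X)-d)$. Theorem 4 therefore applies at every $x\in\operatorname{int}X$, where $D_X=\mathbb R^n$ and $\kappa_X=0$. By (D.4), $\nabla^2f(x)$ is positive semidefinite on $\ker C$. This extends to $X$ by continuity.

Conversely, assume the semidefiniteness. The map (4.3) is a shear, hence a homeomorphism. For $x,x'\in X$, write $x-x'=h+e$, where $e=C^\dagger C(x-x')$ and $h\in\ker C$. Let $\bar A$ be the average of $\nabla^2f$ over the segment $[x',x]$. The inner product in (1.3) is at least

$$\langle\bar A(h+e)\mid h-e\rangle+\mu\|C^\dagger\|^2\|C(x-x')\|^2\ \ge\ \langle\bar Ah\mid h\rangle-\langle\bar Ae\mid e\rangle+\mu\|e\|^2\ \ge\ 0 .$$

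Thus (1.3) holds with $\rho=0$. □

### D.4. Proof of Example 9

Proof. The form $\nabla^2f(x)$ vanishes on $\ker C$ for $x\in X$, so Corollary 8 gives a kernel. We have

$$M(x,\lambda)=(2x_1x_2-\lambda,\ x_1^2,\ x_1)+N_X(x)\times\{0\}.$$

Suppose that a matrix $W=(w_{ij})$ satisfies (1.3). For $|t|<1$, both points $z_\pm(t)=(t,\pm1,\pm2t)$ have the residual $(0,t^2,t)$. Compare $z_+(t\pm\varepsilon)$ with $z_-(t)$ in (1.3), divide by $\varepsilon$, and let $\varepsilon\downarrow0$. This gives $\langle W(0,1,2t)\mid(0,2t,1)\rangle=0$ for all $|t|<1$. Hence

$$w_{23}=w_{32}=0,\qquad w_{22}+w_{33}=0 .$$

Next, $(0,\varepsilon,0)\in M(0,1,0)$ and $(\pm\varepsilon,0,0)\in M(0,1,\mp\varepsilon)$. Comparing these points with $z_-(0)$ in the same way gives $w_{22}\ge0$ and $w_{12}=0$.

Finally, $0\in M0$, and $(0,1,1)\in M(1,0,\lambda)$ for every $\lambda\ge0$. Letting $\lambda\to+\infty$ in (1.3) gives $w_{33}=w_{23}+w_{33}\ge0$. Therefore $w_{22}=0$. The second column of $W$ vanishes, so $W$ is not a kernel. □
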